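# SECOND-ORDER TANGENT SETS IN SEMIDEFINITE PROGRAMMING WITHOUT CLOSED RANGE ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

□ *Penot computed the second-order tangent sets to the cone of positive semidefinite operators on a Hilbert space under two closed range assumptions. Without either assumption, we compute the second-order incident set and, when the second-order tangent set is nonempty, its weak closure. If the base point has a closed range, the two sets are the same translated cone in every tangent direction. At every other point this structure fails in suitable directions. We deduce optimality conditions, and we show by an example that a condition proposed by Penot is not sufficient for optimality.*

**Keywords** Closed range; Fejér–Riesz factorization; Optimality condition; Semidefinite programming; Tangent set of order two.

**Mathematics Subject Classification** 90C22; 90C46; 47A68.

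## 1. INTRODUCTION

Second-order optimality conditions for a conic constraint contain a curvature term, which is read from the second-order tangent sets of the cone [2, 3, 5]. There are two such sets: the incident set $T^{ii}$, which is a lower limit, and the tangent set $T^2$, which is an upper limit. For positive semidefinite matrices they coincide and are given by a Schur complement [2, 16]. For nonnegative functions they reflect the envelope-like effect discovered by Kawasaki [10] and studied by Cominetti and Penot [6]. Both sources of curvature are present in the cone $\mathcal S_+$ of positive semidefinite operators on a Hilbert space.

The closest result to ours is [14, Proposition 9]. There Penot shows that the matrix formula holds at $M\in\mathcal S_+$ in a tangent direction $V$, provided that $M$ and the compression of $V$ to $\ker M$ both have closed ranges. This excludes, for instance, every compact $M$ of infinite rank. More recent work on second-order analysis, such as [1, 7, 12, 17], is set in finite dimensions. An embedding into a space of continuous functions makes the scalar criteria of [6] available, but we know of no operator formula beyond the closed range case.

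Our first aim is to remove both assumptions. Let $\mathcal K:=T(T(\mathcal S_+,M),V)$. For every $M\in\mathcal S_+$ and every tangent direction $V$, we prove in Theorem 5 that

$$T^{ii}(\mathcal S_+,M,V)=\operatorname{cl}\big(\{2B^*B:\ V\succeq M^{1/2}B+B^*M^{1/2}\}+\mathcal K\big).$$

In Theorem 6 we prove that, whenever $T^2(\mathcal S_+,M,V)$ is nonempty, its weak closure and its closed convex hull are both equal to

$$\bigcap_{\varepsilon>0}\big(2V(M+\varepsilon I)^{-1}V+\mathcal K\big).$$

These formulas determine the support functions of the two sets, which are the curvature terms used in optimality conditions. Under the assumptions of [14], both reduce to Penot's formula.

Our second aim is to explain the form of these statements. Suppose the range of $M$ is not closed. Then in some directions the operators $2B^*B$ cannot be replaced by a single vertex. Moreover, every nonempty compact subset of $\mathbb R^d$ is an affine section of $T^2(\mathcal S_+,M,V)$ for some $V$. This is why we describe $T^2$ only up to weak closure.

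Our third aim concerns the question raised in [14, Section 5]: is the strict form of the second-order necessary condition sufficient for optimality? The need for some regularity of the constraint set is known from [2]. For $\mathcal S_+$, with finitely many variables, Robinson's condition and nonempty second-order tangent sets in the critical directions, we obtain a positive answer when the multipliers are of trace class. We give a counterexample when they are not.

Section 2 studies positivity along parabolas. Section 3 proves the two formulas, and Section 4 examines the closed range assumption. Optimality conditions are treated in Section 5.

## 2. A CHARACTERIZATION OF POSITIVE SEMIDEFINITENESS ALONG PARABOLAS

Throughout, $Z$ is a real Hilbert space and $L(Z,Z)$ is the space of bounded operators with the operator norm. Its subspace of symmetric operators is $\mathcal S$. For $A\in\mathcal S$ and $x\in Z$ we set $A[x]:=(Ax\mid x)$. A functional $\varphi\in\mathcal S^*$ is *positive* if it is nonnegative on $\mathcal S_+$. The *weak topology* of $\mathcal S$ is $\sigma(\mathcal S,\mathcal S^*)$, which is finer than the weak operator topology.

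We use Rosenblum's operator Fejér–Riesz theorem ([15], [9, Theorem 2.1]). It states that if a Laurent polynomial $\sum_{k=-m}^mQ_k\zeta^k$, whose coefficients are bounded operators on a complex Hilbert space, is positive semidefinite for $|\zeta|=1$, then it equals $P(\zeta)^*P(\zeta)$ on that circle for some operator polynomial $P$ of degree at most $m$. Versions for intervals are known (see [4]). We derive the form we need.

**Lemma 1.** *Let $M\in\mathcal S_+$, $V,N\in\mathcal S$ and $\lambda>0$. Then $M+tV+t^2N\succeq0$ for all $t\in[0,1/\lambda]$ if and only if there exist $B\in L(Z,Z)$ and $C\in\mathcal S_+$ such that*

$$V=M^{1/2}B+B^*M^{1/2}+C,\qquad N+\lambda C\succeq B^*B. \tag{1}$$

*Proof.* Condition (1) is sufficient because it gives

$$M+tV+t^2N\succeq(M^{1/2}+tB)^*(M^{1/2}+tB)+t(1-\lambda t)C.$$

For necessity, substitute $t=r^2/(1+\lambda r^2)$ and multiply by $(1+\lambda r^2)^2$. For all $r\in\mathbb R$ we get

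$$\Pi(r):=M+r^2(V+2\lambda M)+r^4(N+\lambda V+\lambda^2M)\succeq0.$$

Complexify $Z$ and put $\zeta:=(r-i)/(r+i)$. One has $1/(1+r^2)=|1-\zeta|^2/4$ and $r^2/(1+r^2)=|1+\zeta|^2/4$. Hence $(1+r^2)^{-2}\Pi(r)$ is a Laurent polynomial in $\zeta$ to which Rosenblum's theorem applies with $m=2$. If $P$ is the resulting factor, then $G(r):=(r+i)^2P(\zeta)$ is a polynomial $G_0+rG_1+r^2G_2$ satisfying $\|G(r)x\|^2=\Pi(r)[x]$ for $x\in Z$.

Regard the $G_j$ as real operators from $Z$ into $Z\oplus Z$ and set $C:=G_1^*G_1$. Comparing coefficients, we obtain

$$M=G_0^*G_0,\qquad V+2\lambda M=G_0^*G_2+G_2^*G_0+C,\qquad N+\lambda V+\lambda^2M=G_2^*G_2.$$

For $H:=G_2-\lambda G_0$ these relations give $V=G_0^*H+H^*G_0+C$ and $H^*H=N+\lambda C$. Write $G_0=UM^{1/2}$ with $U$ a partial isometry. Then $B:=U^*H$ satisfies (1). □

Given $M\in\mathcal S_+$ and $V\in\mathcal S$, we write, for $t,\varepsilon>0$,

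$$\Delta_t:=t^{-2}(M+tV),\qquad A_\varepsilon:=V(M+\varepsilon I)^{-1}V.$$

The next two lemmas replace the Schur complement argument of [14]. The first requires positivity at only one value of the parameter.

**Lemma 2.** *Suppose $\Delta_t+cI\succeq0$ for some $t,c>0$. Let $\theta\in(0,1/2]$, $s:=\theta t$ and $b:=c/\theta$. Then*

$$\Delta_s\succeq(1-\theta)s^{-2}M-bI, \tag{2}$$

*and for all $u,y\in Z$,*

$$\Delta_s[u+y]\ge\Delta_s[u]+2s^{-2}(Mu\mid y)-(1-\theta)^{-1}A_{s^2}[u]-(b+1)\|y\|^2. \tag{3}$$

*Proof.* Relation (2) follows from the identity $\Delta_s=(1-\theta)s^{-2}M+\theta^{-1}\Delta_t$. With $z:=y/s$, it implies

$$2s^{-1}(Vu\mid y)+\Delta_s[y]\ge2(Vu\mid z)+(1-\theta)(M+s^2I)[z]-(b+1)\|y\|^2.$$

The minimum over $z\in Z$ of the sum of the first two terms on the right is $-(1-\theta)^{-1}A_{s^2}[u]$. Expanding $\Delta_s[u+y]$ gives (3). □

**Lemma 3.** *Let $\varphi$ be a positive functional with $\varphi(M)=0$. Let $(t_n)\to0_+$ and $(V_n)\to V$ satisfy $M+t_nV_n\succeq0$. Then $\liminf_n t_n^{-1}\varphi(V_n)\ge\varphi(A_\varepsilon)$ for every $\varepsilon>0$.*

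*Proof.* Let $K:=(M+\varepsilon I)^{-1}V$, so that $K^*V=VK=A_\varepsilon\succeq K^*MK$. The polynomial $t\mapsto\varphi((I+tK)^*M(I+tK))$ is nonnegative on $\mathbb R$ and vanishes at $0$. Hence $\varphi(K^*M+MK)=0$, and

$$0\le\varphi\big((I-t_nK)^*(M+t_nV_n)(I-t_nK)\big)\le t_n\varphi(V_n)-t_n^2\varphi(A_\varepsilon)+o(t_n^2).\qquad\square$$

## 3. TANGENT SETS TO THE CONE $\mathcal S_+$

From now on we omit $\mathcal S_+$ from the notation for tangent sets. The tangent cone at $M\in\mathcal S_+$ is $T(M)=\operatorname{cl}(\mathcal S_+-\mathbb R_+M)$. The *second-order incident set* and the *second-order tangent set* are the closed sets

$$T^{ii}(M,V):=\liminf_{t\to0_+}2t^{-2}(\mathcal S_+-M-tV),\qquad T^2(M,V):=\limsup_{t\to0_+}2t^{-2}(\mathcal S_+-M-tV),$$

where limits are taken in norm. The first is convex and contained in the second. Both are empty unless $V\in T(M)$.

The distance from $A\in\mathcal S$ to $\mathcal S_+$ is the least $r\ge0$ such that $A+rI\succeq0$. Therefore $W\in T^{ii}(M,V)$ (resp. $W\in T^2(M,V)$) if and only if, for every $\eta>0$,

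$$\Delta_t+\tfrac12W+\eta I\succeq0 \tag{4}$$

holds for all small $t>0$ (resp. for some arbitrarily small $t>0$).

For $V\in T(M)$ and $\rho>0$, set

$$\mathcal K:=T(T(M),V)=\operatorname{cl}(\mathcal S_+-\mathbb R_+M-\mathbb R_+V),$$

$$\Sigma_\rho:=\{x\in Z:\ \|x\|=1,\ M[x]+|V[x]|\le\rho\}.$$

A sequence $(x_n)$ of unit vectors is called *active* if $M[x_n]\to0$ and $V[x_n]\to0$.

**Lemma 4.** *Let $M\in\mathcal S_+$ and $V\in T(M)$.*

*(a) An operator $W\in\mathcal S$ belongs to $\mathcal K$ if and only if $\liminf_nW[x_n]\ge0$ for every active sequence. Equivalently, for every $\eta>0$ there is $\rho>0$ such that $W[x]\ge-\eta$ on $\Sigma_\rho$.*

*(b) For all $\rho,\delta>0$ there exist an orthogonal projector $E$ and $\rho'>0$ such that the unit vectors of $E(Z)$ lie in $\Sigma_\rho$ and $\|x-Ex\|\le\delta$ for all $x\in\Sigma_{\rho'}$.*

*Proof.* Given $\rho>0$ and $\gamma\in(0,\rho/2]$, choose $\lambda\ge0$ with $V+\lambda M+\gamma I\succeq0$. Set

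$$H:=V+(2\lambda+1)M+\gamma I\succeq(\lambda+1)M.$$

For a unit vector $x$ we have $M[x]\le H[x]$ and $|V[x]|\le H[x]+\gamma$. Thus $H[x]\le\rho/4$ implies $x\in\Sigma_\rho$.

(a) The operators with the stated property form a closed convex cone containing $\mathcal S_+$, $-M$ and $-V$, hence containing $\mathcal K$. Conversely, if $W[x]\ge-\eta$ on $\Sigma_\rho$, then $W+\eta I+4\rho^{-1}\|W\|H\succeq0$. It follows that $W+(\eta+4\gamma\rho^{-1}\|W\|)I\in\mathcal K$. Let $\gamma\to0$ and then $\eta\to0$.

(b) Let $E$ be the spectral projector of $H$ for $[0,\rho/4]$. The unit vectors of its range lie in $\Sigma_\rho$. For $x\in\Sigma_{\rho'}$,

$$\|x-Ex\|^2\le4\rho^{-1}H[x]\le4\rho^{-1}\big((2\lambda+1)\rho'+\gamma\big).$$

It suffices to choose first $\gamma$ and then $\rho'$ small enough. □

With $V=0$, part (a) describes the cone $T(M)$ itself. It also gives a short proof of the known inclusions (see [3, 5])

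$$T^{ii}(M,V)+\mathcal K\subset T^{ii}(M,V),\qquad T^2(M,V)+\mathcal K\subset T^2(M,V). \tag{5}$$

Indeed, let $(t_n)\to0_+$ and let $x_n$ be unit vectors with $\Delta_{t_n}[x_n]$ bounded above. Then $M[x_n]\to0$ and $\limsup_nV[x_n]\le0$, so $(x_n)$ is active because $V\in T(M)$. Only such sequences can violate (4), and (5) follows.

We can now compute the incident set. Put

$$\mathcal B(M,V):=\{B\in L(Z,Z):\ V\succeq M^{1/2}B+B^*M^{1/2}\}.$$

**Theorem 5.** *For every $M\in\mathcal S_+$ and $V\in T(M)$,*

$$T^{ii}(M,V)=\operatorname{cl}\big(\{2B^*B:\ B\in\mathcal B(M,V)\}+\mathcal K\big). \tag{6}$$

*In particular, $T^{ii}(M,V)$ is nonempty if and only if $\mathcal B(M,V)$ is nonempty. Moreover, $W\in T^{ii}(M,V)$ if and only if for every $\eta>0$ there exist $B\in\mathcal B(M,V)$ and $\lambda>0$ such that*

$$W+\eta I+2\lambda\,(V-M^{1/2}B-B^*M^{1/2})\succeq2B^*B. \tag{7}$$

*Proof.* The last assertion follows from criterion (4) and Lemma 1 with $N:=\frac12(W+\eta I)$. It shows that $2B^*B\in T^{ii}(M,V)$ for every $B\in\mathcal B(M,V)$. By (5) and closedness, the right-hand side of (6) is contained in $T^{ii}(M,V)$.

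Conversely, suppose (7) holds and let $C:=V-M^{1/2}B-B^*M^{1/2}$. Along any active sequence,

$$C[x_n]=V[x_n]-2(Bx_n\mid M^{1/2}x_n)\to0.$$

Hence $-C\in\mathcal K$, and (7) gives $W+\eta I\in2B^*B+\mathcal K$. Since $\eta$ is arbitrary, (6) follows. □

Thus, up to $\mathcal K$ and closure, the curves $(M^{1/2}+tB)^*(M^{1/2}+tB)+tC$ generate the incident set. For matrices, the link between such factorizations and the curvature term appears in the study of squared variables; see [11] and [8, Lemmas 2.1 and 2.2].

Factorization on an interval is not available for $T^2(M,V)$, since positivity is then known only along a sequence of parameters. Instead, we restore positivity at each term of a sparse sequence by a separate correction, and we arrange that the corrections have a bounded sum. Put

$$\mathcal P(M,V):=\bigcap_{\varepsilon>0}\big(2V(M+\varepsilon I)^{-1}V+\mathcal K\big).$$

This is a closed convex subset of $\mathcal K$.

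**Theorem 6.** *Let $M\in\mathcal S_+$ and $V\in T(M)$. Then $T^2(M,V)\subset\mathcal P(M,V)$.*

*Suppose $T^2(M,V)$ is nonempty. Then $\mathcal P(M,V)$ is both its weak closure and its closed convex hull. More precisely, for all $W\in\mathcal P(M,V)$ and $\eta>0$ there exist $\kappa>0$ and a sequence $(R_j)$ in $\mathcal S_+$ such that, for all $j$,*

$$W+\eta I+R_j\in T^2(M,V),\qquad R_1+\dots+R_j\preceq\kappa I. \tag{8}$$

*Proof.* The functionals that are nonnegative on $\mathcal K$ are the positive $\varphi$ with $\varphi(M)=\varphi(V)=0$. Let $W\in T^2(M,V)$, and take $(t_n)\to0_+$ and $(W_n)\to W$ with $M+t_nV+\frac12t_n^2W_n\succeq0$. For every such $\varphi$, Lemma 3 with $V_n:=V+\frac12t_nW_n$ gives $\varphi(W-2A_\varepsilon)\ge0$. By the bipolar theorem, $W\in\mathcal P(M,V)$.

Now let $T^2(M,V)$ be nonempty, and let $W\in\mathcal P(M,V)$ and $\eta>0$. We prove (8) with $12\eta$ in place of $\eta$. By (4) there is $c>0$ such that $\Delta_t+cI\succeq0$ for some arbitrarily small $t>0$. Set $N:=W/2$ and $\nu:=\|N\|$. Choose $\theta\in(0,1/2]$ with $2\theta\nu\le\eta$, and put

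$$b:=c/\theta,\qquad k:=b+1+\nu^2/\eta,\qquad S:=\{\theta t:\ 0<t\le1,\ \Delta_t+cI\succeq0\}.$$

The set $S$ contains arbitrarily small numbers, and Lemma 2 applies to each $s\in S$.

*Step 1. If $s\in S$, $\|x\|=1$ and $\Delta_s[x]\le\nu$, then $x\in\Sigma_{5(\nu+b)s}$.*

By (2), $M[x]\le2(\nu+b)s^2$ and $\Delta_s[x]\ge-b$. Since $V[x]=s\Delta_s[x]-s^{-1}M[x]$, we get $|V[x]|\le3(\nu+b)s$. As $s\le1$, the claim follows.

*Step 2. For all $s\in S$ and $\delta>0$ there exist an orthogonal projector $E$ and $\rho'>0$ such that*

$$\Delta_s+N+5\eta I+k(I-E)\succeq0,\qquad \|x-Ex\|\le\delta\quad\text{for }x\in\Sigma_{\rho'}. \tag{9}$$

Since $N-A_{s^2}\in\mathcal K$, Lemma 4(a) provides $\rho>0$ with $A_{s^2}[x]\le N[x]+\eta$ on $\Sigma_\rho$. Decreasing $\rho$, we may also assume that

$$\rho s^{-1}+2s^{-2}(\rho\|M\|)^{1/2}\le\eta.$$

Take $E$ and $\rho'$ from Lemma 4(b). For a unit vector $x$, let $u:=Ex$ and $y:=x-u$. The choice of $\rho$ gives

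$$\Delta_s[u]+2s^{-2}(Mu\mid y)\ge-\eta$$

and

$$(1-\theta)^{-1}A_{s^2}[u]\le(1-\theta)^{-1}(N[u]+\eta)\le N[u]+2\theta\nu+2\eta\le N[u]+3\eta.$$

By (3), $\Delta_s[x]\ge-N[u]-4\eta-(b+1)\|y\|^2$. On the other hand,

$$N[x]-N[u]=(Nx\mid y)+(Ny\mid u)\ge-2\nu\|y\|\ge-\eta-\nu^2\eta^{-1}\|y\|^2.$$

Adding the last two inequalities proves (9).

*Step 3. Corrections with a bounded sum.*

Fix $\delta>0$ with $2k\delta^2\le\eta$. We choose $s_n$, $E_n$, $\rho_n'$ inductively for $n\ge1$. First take $s_n\in S$ with $s_n\le1/n$ and $5(\nu+b)s_n\le\rho_j'$ for all $j<n$. Then let $E_n$ and $\rho_n'$ be given by Step 2 for $s_n$ and $2^{-n}\delta$.

The projectors $E_n$ need not commute, so we use their ordered products:

$$U_0:=I,\qquad U_n:=E_nU_{n-1},\qquad D_n:=(I-E_n)U_{n-1}.$$

Since $\|D_nx\|^2=\|U_{n-1}x\|^2-\|U_nx\|^2$, we have $\sum_nD_n^*D_n\preceq I$. We claim that

$$\Delta_{s_n}+N+6\eta I+2kD_n^*D_n\succeq0. \tag{10}$$

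It is enough to test (10) on unit vectors $x$ with $\Delta_{s_n}[x]\le\nu$. By Step 1, such a vector lies in $\Sigma_{\rho_j'}$ for all $j<n$. The identity $x-U_jx=(x-E_jx)+E_j(x-U_{j-1}x)$ then yields

$$\|x-U_{n-1}x\|\le\sum_{j<n}\|x-E_jx\|\le\delta.$$

Consequently $\|(I-E_n)x\|^2\le2\|D_nx\|^2+2\delta^2$, and (10) follows from (9).

*Step 4. Conclusion.*

Partition the positive integers into infinite sets $\mathbb N_1,\mathbb N_2,\dots$ and define the strongly convergent sums

$$R_j:=4k\sum_{n\in\mathbb N_j}D_n^*D_n.$$

By (10), $\Delta_{s_n}+\frac12(W+12\eta I+R_j)\succeq0$ for all $n\in\mathbb N_j$. This proves (8), with $\kappa:=4k$.

Every finite sum $\sum_j\pm R_j$ lies between $-\kappa I$ and $\kappa I$. Hence

$$\sum_j|\varphi(R_j)|\le\kappa\|\varphi\|\qquad\text{for all }\varphi\in\mathcal S^*. \tag{11}$$

Thus $(R_j)\to0$ weakly. Since $\eta$ is arbitrary, $W$ is in the weak closure of $T^2(M,V)$. That closure is contained in the closed convex hull of $T^2(M,V)$, which is contained in $\mathcal P(M,V)$. The three sets are therefore equal. □

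In particular, $T^2(M,V)=\mathcal P(M,V)$ whenever $T^2(M,V)$ is nonempty and convex. If the range of $M$ is closed, the two theorems give the same set. We denote by $M^\dagger$ the Moore–Penrose inverse of such an $M$.

**Corollary 7.** *If $M\in\mathcal S_+$ has a closed range, then for every $V\in T(M)$,*

$$T^{ii}(M,V)=T^2(M,V)=\mathcal P(M,V)=2VM^\dagger V+\mathcal K.$$

*Proof.* Let $P$ be the orthogonal projector onto $\ker M$ and let $B:=\frac12(M^\dagger)^{1/2}V(I+P)$. Then

$$V-M^{1/2}B-B^*M^{1/2}=PVP\succeq0,$$

so $B\in\mathcal B(M,V)$. Active sequences satisfy $x_n-Px_n\to0$, hence $\pm(B^*B-VM^\dagger V)\in\mathcal K$. Theorem 5 now gives $2VM^\dagger V+\mathcal K\subset T^{ii}(M,V)$.

Moreover, $A_\varepsilon\succeq V(I-P)(M+\varepsilon I)^{-1}V$, and the latter operator tends in norm to $VM^\dagger V$ as $\varepsilon\to0_+$. Hence $\mathcal P(M,V)\subset2VM^\dagger V+\mathcal K$, and Theorem 6 completes the chain of inclusions. □

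Let $Q$ denote the orthogonal projector onto $Z_0:=\{u\in\ker M:\ V[u]=0\}$. This is a closed subspace, because $V[\cdot]$ is nonnegative on $\ker M$. If both $M$ and $PVP$ have closed ranges, active sequences satisfy $x_n-Qx_n\to0$. Corollary 7 then becomes the condition $QWQ\succeq2QVM^\dagger VQ$ of [14, Proposition 9]. The formula for $T^2(M,V)$ in Corollary 7 can also be derived from the local chart of [14, Proposition 4]. We shall see that no such chart exists at any other point.

**Example.** On $Z=L^2(0,1)$, let $M$ and $V$ be the multiplications by $\xi^2$ and $-2\xi$. For $0<t<1$ the least spectral value of $\Delta_t$ is $-1$. Thus $wI\in T^2(M,V)$ if and only if $w\ge2$, and the distance from $0$ to $T^2(M,V)$ is $2$. This is the envelope-like effect of [10]. However, $0\preceq A_\varepsilon\preceq4\varepsilon^{-1}M$, so $\mathcal P(M,V)=\mathcal K$. Hence $0$ lies in the weak closure of $T^2(M,V)$, whereas it can be strictly separated from $T^{ii}(M,V)$.

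A functional is said to be *of trace class* if it has the form $W\mapsto\operatorname{tr}(YW)$ with $Y\in\mathcal S$ of trace class. For such functionals the two curvature terms agree, provided both sets are nonempty.

**Proposition 8.** *Suppose $T^2(M,V)$ is nonempty. Let $\varphi$ be a positive functional of trace class with $\varphi(M)=\varphi(V)=0$. Then*

$$\inf\{\varphi(W):\ W\in T^2(M,V)\}=2\sup_{\varepsilon>0}\varphi\big(V(M+\varepsilon I)^{-1}V\big).$$

*The same formula holds for $T^{ii}(M,V)$ when that set is nonempty.*

*Proof.* The inequality $\ge$ follows from the first assertion of Theorem 6. That assertion and Lemma 4(a), applied to constant sequences, also give $2QA_\varepsilon Q\preceq QWQ$ for all $W\in T^2(M,V)$. Hence $2QA_\varepsilon Q$ increases strongly to a bounded operator $\Gamma$ as $\varepsilon$ decreases to $0$.

Choose $c>0$ as in the proof of Theorem 6, and let $\theta\in(0,1/2]$ and $b:=c/\theta$. Applying (3) with $u:=Qx$ and $y:=x-Qx$, we find that

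$$W_\theta:=(1-\theta)^{-1}\Gamma+2(b+1)(I-Q)\in T^2(M,V).$$

If $T^{ii}(M,V)$ is nonempty, $c$ can be chosen to work for all small $t$, and then $W_\theta\in T^{ii}(M,V)$.

Write $\varphi(W)=\sum_iy_iW[u_i]$ with $y_i>0$ summable and $(u_i)$ orthonormal. Since $\varphi(M)=\varphi(V)=0$, every $u_i$ lies in $Z_0$. By monotone convergence, $\varphi(W_\theta)=2(1-\theta)^{-1}\sup_\varepsilon\varphi(A_\varepsilon)$. Let $\theta\to0$. □

## 4. THE ROLE OF THE CLOSED RANGE ASSUMPTION

If the range of $M\in\mathcal S_+$ is not closed, its nonzero spectrum accumulates at $0$. One can then select, one after another, pairwise disjoint compact intervals of $(0,\infty)$ with nonzero spectral projectors, each as close to $0$ as desired. We use this fact repeatedly.

It is known that a second-order tangent set to a convex set may be nonconvex [3, Example 3.35]. For $\mathcal S_+$, arbitrary compact sections occur.

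**Proposition 9.** *Suppose the range of $M\in\mathcal S_+$ is not closed. For every nonempty compact set $F\subset\mathbb R^d$ there exist $V\in T(M)$ and an injective affine map $J:\mathbb R^d\to\mathcal S$ such that $J^{-1}(T^2(M,V))=F$.*

*Proof.* After a dilation we may suppose $F\subset[-1,1]^d$. Let $\pi_1,\dots,\pi_{2d}$ be the affine functions $w\mapsto2\pm w_j$. Take a sequence $(p_n)$ in $F$ whose set of cluster points is $F$, and put $\beta_{n,i}:=\pi_i(p_n)\in[1,3]$.

Start with $t_1:=1/3$. Given $t_n$, select $2d$ new intervals in $(0,t_n^3]$, with spectral projectors $P_{n,i}$. Let $m_{n,i}$ be the least spectral value of $M$ on $P_{n,i}(Z)$, and set

$$t_{n+1}:=\min_i\frac{m_{n,i}}{\beta_{n,i}t_n}\le t_n^2.$$

Define

$$V:=-\sum_{n,i}\beta_{n,i}t_nP_{n,i},\qquad J(w):=2\sum_{n,i}\pi_i(w)P_{n,i}.$$

By (4), $J(w)\in T^2(M,V)$ if and only if there is $(s_k)\to0_+$ such that

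$$\limsup_k\ \sup_{n,i}h_{n,i}(s_k)\le0,\qquad\text{where }h_{n,i}(s):=\frac{\beta_{n,i}t_n}{s}-\frac{m_{n,i}}{s^2}-\pi_i(w). \tag{12}$$

Let $w\in F$, so that $\pi_i(w)\ge1$. For $j<n$ we have $h_{j,i}(t_n)\le0$ because $t_n\le t_{j+1}$. For $j>n$ we have $h_{j,i}(t_n)\le3t_n-1\le0$. Finally, $h_{n,i}(t_n)\le\pi_i(p_n)-\pi_i(w)$. Thus (12) holds along any subsequence of $(t_n)$ for which $p_n\to w$. In particular $T^2(M,V)$ is nonempty, so $V\in T(M)$.

Conversely, assume (12). For large $k$, let $n=n(k)$ satisfy $2t_{n+1}<s_k\le2t_n$, and write $s_k=r_kt_n$. If $i$ attains the minimum defining $t_n$, then

$$h_{n-1,i}(s_k)=\beta_{n-1,i}\,\frac{t_{n-1}}{t_n}\,\frac{r_k-1}{r_k^2}-\pi_i(w).$$

Since $r_k\le2$ and $t_{n-1}/t_n\to\infty$, we get $\limsup_kr_k\le1$. If $i$ attains the minimum defining $t_{n+1}$, then $h_{n,i}(s_k)\ge1/(2r_k)-\pi_i(w)$. Hence $\liminf_kr_k>0$, and so $m_{n,i}/s_k^2\le t_n/r_k^2\to0$ for all $i$.

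Now (12) gives $\limsup_k\pi_i(p_{n(k)})\le\pi_i(w)$ for all $i$. This means that $p_{n(k)}\to w$, so $w\in F$. □

As in [14], an *affine cone* is a set $W_0+\mathcal C$, where $\mathcal C$ is a cone containing $0$. The next result shows that one operator $B$ is in general not enough in (6).

**Proposition 10.** *If the range of $M\in\mathcal S_+$ is not closed, there is $V\in T(M)$ such that $T^{ii}(M,V)$ is nonempty and is not an affine cone.*

*Proof.* Using disjoint spectral intervals, choose orthonormal vectors $e_1,e_1',e_2,e_2',\dots$ and $(a_n)\to0_+$ such that

$$\|M^{1/2}e_n-a_ne_n\|\le a_n/n,\qquad\|M^{1/2}e_n'\|\le a_n/n.$$

Let $Bx:=\sum_n(x\mid e_n')e_n$ and $V:=M^{1/2}B+B^*M^{1/2}$. Then $V\in T(M)$, and both $B$ and $B-\frac12I$ belong to $\mathcal B(M,V)$. For fixed $\alpha,\beta\in\mathbb R$ and $x_n:=\alpha e_n+\beta e_n'$,

$$M[x_n]=a_n^2(\alpha^2+o(1)),\qquad V[x_n]=2a_n(\alpha\beta+o(1)). \tag{13}$$

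Suppose $T^{ii}(M,V)=W_0+\mathcal C$ is an affine cone. It is contained in the closed cone $\mathcal K$, so $W_0\in\mathcal K$ and $\mathcal C\subset\mathcal K$. Thus $W-W_0\in\mathcal K$ for all $W\in T^{ii}(M,V)$.

Along a subsequence, $\frac12W_0[x_n]$ converges to a quadratic form $q(\alpha,\beta)$. By (13), Lemma 4(a) and Theorem 5,

$$0\le q(\alpha,\beta)\le\beta^2,\qquad q(\alpha,\beta)\le(\beta-\alpha/2)^2+\beta^2/4.$$

The first relation forces $q(\alpha,\beta)=\tau\beta^2$ for some $\tau$. The second, at $(\alpha,\beta)=(2,1)$, gives $\tau\le1/4$.

On the other hand, $W_0\in T^{ii}(M,V)$. Testing (4) at $t=a_n$ on the vector $e_n'-e_n$ and using (13), we get $1-2+\tau\ge0$. This is a contradiction. □

**Theorem 11.** *For $M\in\mathcal S_+$ the following assertions are equivalent.*

*(a) The range of $M$ is closed.*

*(b) $\mathcal S_+$ is a $C^2$-manifold with corners around $M$: some local $C^2$-diffeomorphism $\Phi$ with $\Phi(M)=0$ maps $\mathcal S_+$ locally onto a closed convex cone.*

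*(c) $T^2(M,V)$ is nonempty for all $V\in T(M)$.*

*(d) $T^2(M,V)=T^{ii}(M,V)$ for all $V\in T(M)$.*

*(e) $T^2(M,V)$ is convex for all $V\in T(M)$.*

*(f) $T^{ii}(M,V)$ is empty or an affine cone for all $V\in T(M)$.*

*Proof.* By Corollary 7, (a) implies (c), (d) and (f). Assertion (d) implies (e), since $T^{ii}(M,V)$ is convex. Proposition 9 with a two-point set shows that (e) implies (a), and Proposition 10 shows that (f) implies (a).

The Schur complement chart of [14, Proposition 4] shows that (a) implies (b). Under (b), the curve $t\mapsto\Phi^{-1}(t\Phi'(M)V)$ is of class $C^2$, lies in $\mathcal S_+$ for small $t\ge0$, and has initial velocity $V$. Hence (c) holds.

It remains to show that (c) fails when (a) fails. Select intervals decreasing to $0$, with spectral projectors $P_n$, and let $m_n$ be the least spectral value of $M$ on $P_n(Z)$. Put

$$V:=-\sum_nm_n^{1/4}P_{n+1}.$$

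The series converges in norm and its partial sums lie in $\mathcal S_+-\mathbb R_+M$, so $V\in T(M)$. For $m_{n+1}\le t^2\le m_n$, the least spectral value of $\Delta_t$ is at most

$$m_{n+1}t^{-2}-m_n^{1/4}t^{-1}\le1-m_n^{-1/4}.$$

It tends to $-\infty$ as $t\to0_+$. By (4), $T^2(M,V)$ is empty. □

**Remark.** Proposition 4 and Corollary 10 of [14] are stated for arbitrary points of $\mathcal S_+$. By Theorem 11, the chart and the convexity asserted there require a closed range.

**Remark.** For the last pair $(M,V)$ constructed above, $0\preceq A_\varepsilon\preceq-\varepsilon^{-1}\|V\|V$, so $\mathcal P(M,V)=\mathcal K$. Thus the nonemptiness assumption of Theorem 6 cannot be dropped. For the same pair, $2V\in T^{ii}(0,M)$ while $t^{-3}d(tM+t^2V,\mathcal S_+)\to\infty$. Hence the $O(t^3)$ distance estimate in [14, Proposition 9] does not extend, even to the setting of Corollary 7.

## 5. OPTIMALITY CONDITIONS IN SEMIDEFINITE PROGRAMMING

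Let $X$ be a Banach space, and let $f:X\to\mathbb R$ and $g:X\to\mathcal S$ be of class $C^2$. We study the problem

$$\text{(P)}\qquad\text{minimize }f(x)\quad\text{subject to }g(x)\succeq0$$

at a feasible point $a$, with $M:=g(a)$. Let $\Lambda$ be the set of positive $\varphi\in\mathcal S^*$ such that $\varphi(M)=0$ and $f'(a)=\varphi\circ g'(a)$. These are the multipliers of [14], with the opposite sign. Set

$$C(a):=\{v\in X:\ f'(a)v=0,\ g'(a)v\in T(M)\},\qquad\ell_\varphi(v):=f''(a)vv-\varphi(g''(a)vv).$$

For $v\in C(a)$ we write $V:=g'(a)v$. Then $\varphi(V)=0$ for all $\varphi\in\Lambda$. Robinson's qualification condition reads

$$M+g'(a)h\succeq\gamma I\quad\text{for some }h\in X,\ \gamma>0. \tag{14}$$

It makes $\Lambda$ weak* compact.

We use the following known necessary condition ([5, Theorem 4.2], [3, Theorem 3.45], [14, Proposition 15]). Suppose $a$ is a local minimizer, (14) holds and $v\in C(a)$. Then for each nonempty convex subset $\mathcal T$ of $T^2(M,V)$ there is $\varphi\in\Lambda$ such that

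$$\ell_\varphi(v)+\varphi(W)\ge0\quad\text{for all }W\in\mathcal T. \tag{15}$$

Theorem 5 makes this condition explicit. When $\Lambda$ is weakly compact, Theorem 6 removes the convexity requirement.

**Proposition 12.** *Let $a$ be a local minimizer of (P) satisfying (14), and let $v\in C(a)$.*

*(a) If $\mathcal B(M,V)$ is nonempty, there is $\varphi\in\Lambda$ with $\ell_\varphi(v)+2\varphi(B^*B)\ge0$ for all $B\in\mathcal B(M,V)$.*

*(b) If $T^2(M,V)$ is nonempty and $\Lambda$ is compact for $\sigma(\mathcal S^*,\mathcal S^{**})$, there is $\varphi\in\Lambda$ with $\ell_\varphi(v)+\varphi(W)\ge0$ for all $W\in\mathcal P(M,V)$, hence for all $W\in T^2(M,V)$.*

*Proof.* For (a), take $\mathcal T:=T^{ii}(M,V)$ in (15).

For (b), let $W\in\mathcal P(M,V)$ and $\eta>0$, and take $(R_j)$ as in (8). By (11), the functions $\varphi\mapsto\sum_{j\ge n}\varphi(R_j)$ belong to $\mathcal S^{**}$. They decrease to $0$ on $\Lambda$, uniformly by Dini's theorem. Hence $\max_{\varphi\in\Lambda}\varphi(R_j)\to0$.

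Apply (15) to $\mathcal T:=\{W+\eta I+R_j\}$, and let $j\to\infty$ and then $\eta\to0$. We obtain

$$\max_{\varphi\in\Lambda}\big(\ell_\varphi(v)+\varphi(W)\big)\ge0\quad\text{for all }W\in\mathcal P(M,V).$$

The function in parentheses is affine and continuous in each variable, $\mathcal P(M,V)$ is convex, and $\Lambda$ is convex and compact. The minimax theorem gives the result. □

Following [13], $a$ is an *essential local minimizer of second order* if there is $\alpha>0$ such that $f(x)\ge f(a)+\alpha\|x-a\|^2$ for all $x$ near $a$ with $d(g(x),\mathcal S_+)\le\alpha\|x-a\|^2$. *Quadratic growth* requires the same inequality for feasible $x$ only. The question in [14] is whether the following condition implies local optimality:

$$\forall v\in C(a)\setminus\{0\}\quad\exists\varphi\in\Lambda:\qquad\ell_\varphi(v)+\inf\{\varphi(W):\ W\in T^2(M,V)\}>0. \tag{16}$$

**Theorem 13.** *Suppose $X$ is a finite dimensional Euclidean space and (14) holds. Suppose $\Lambda$ is nonempty and consists of functionals of trace class, and $T^2(M,g'(a)v)$ is nonempty for all $v\in C(a)$. Then the following assertions are equivalent.*

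*(a) $a$ is an essential local minimizer of second order.*

*(b) Quadratic growth holds at $a$.*

*(c) Condition (16) holds.*

*(d) For every $v\in C(a)\setminus\{0\}$ there exist $\varphi\in\Lambda$ and $\varepsilon>0$ such that*

$$\ell_\varphi(v)+2\varphi\big(V(M+\varepsilon I)^{-1}V\big)>0.$$

*Proof.* Clearly (a) implies (b), and Proposition 8 shows that (c) implies (d).

Assume (b). The dual of the space of symmetric trace class operators is $\mathcal S$. Hence the weak and weak* topologies of $\mathcal S^*$ agree on $\Lambda$, which is therefore weakly compact. For some $\alpha>0$, the point $a$ is a local minimizer of $f-\alpha\|\cdot-a\|^2$ on the feasible set, with the same multipliers and critical cone. Proposition 12(b) gives (c).

Finally, assume (d) and suppose (a) fails. Then there are points $x_n=a+t_nv_n$, with $(t_n)\to0_+$ and unit vectors $(v_n)\to v$, such that

$$g(x_n)+n^{-1}t_n^2I\succeq0,\qquad f(x_n)<f(a)+n^{-1}t_n^2.$$

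Put $V_n:=t_n^{-1}(g(x_n)-M)+n^{-1}t_nI$. Then $M+t_nV_n\succeq0$ and $(V_n)\to V:=g'(a)v$, so $V\in T(M)$. We have $f'(a)v\le0$, while any $\varphi\in\Lambda$ gives $f'(a)v=\varphi(V)\ge0$. Thus $v\in C(a)$.

Take $\varphi$ and $\varepsilon$ as in (d). Taylor's formula for $f-\varphi\circ g$ yields

$$t_n\varphi(V_n)=f(x_n)-f(a)-\tfrac12t_n^2\ell_\varphi(v)+o(t_n^2)\le-\tfrac12t_n^2\ell_\varphi(v)+o(t_n^2).$$

By Lemma 3, $\ell_\varphi(v)+2\varphi(A_\varepsilon)\le0$, a contradiction. □

The trace class assumption cannot be omitted.

**Proposition 14.** *There is a problem (P) with $X=\mathbb R^3$, $Z$ separable, $f$ quadratic and $g$ affine, having the following properties at $a=0$. Conditions (14) and (16) hold, $\Lambda$ is nonempty, and $T^{ii}(M,g'(a)v)$ is nonempty for all $v\in C(a)$, but $a$ is not a local minimizer.*

*Proof.* Let $Z$ be the Hilbert sum of copies of $\mathbb R^2$ indexed by $k\ge0$. Let $f(x):=x_3-\frac12x_1^2$ and $g:=\bigoplus_kg_k$, where

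$$g_0(x):=\begin{pmatrix}x_1&x_2\\x_2&x_3\end{pmatrix},\qquad g_k(x):=\begin{pmatrix}k^{-8}+x_3&k^{-4}x_1\\k^{-4}x_1&x_3+k^{-1}x_2\end{pmatrix}\quad(k\ge1).$$

Condition (14) holds because $g(1,0,2)\succeq I$.

A critical direction satisfies $v_3=0$ and $g_0(v)\succeq0$, so it is a nonnegative multiple of $(1,0,0)$. By homogeneity it suffices to consider $v:=(1,0,0)$. For this direction, $M+tV+t^2I\succeq0$ for all $t\ge0$. Hence $2I\in T^{ii}(M,V)$.

For $k\ge1$, let $u_k$ be the second basis vector of the $k$th copy of $\mathbb R^2$. Then $M[u_k]=V[u_k]=0$ and $A_\varepsilon[u_k]=(1+\varepsilon k^8)^{-1}$. By Theorem 6 and Lemma 4(a), $W[u_k]\ge2$ for all $W\in T^2(M,V)$ and all $k\ge1$.

Let $\varphi(W)$ be the limit of $W[u_k]$ along a fixed free ultrafilter. This functional is positive, $\varphi(M)=0$, and $\varphi(g'(0)x)=x_3$. Thus $\varphi\in\Lambda$. Since $\ell_\varphi(v)=-1$ and $\varphi\ge2$ on $T^2(M,V)$, condition (16) holds.

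Now let $x(t):=(t,\,t^{3/2}/2,\,t^2/4)$ for $0<t\le1/64$. All blocks of $g(x(t))$ have positive diagonal entries, and $\det g_0(x(t))=0$. For $k\ge1$,

$$\det g_k(x(t))=\Big(k^{-8}+\frac{t^2}4\Big)\Big(\frac{t^2}4+\frac{t^{3/2}}{2k}\Big)-k^{-8}t^2.$$

If $k^{-4}\le t/4$, this is nonnegative because $t^4/16\ge k^{-8}t^2$. Otherwise $t^{3/2}/(2k)\ge t^{7/4}/(2\sqrt2)\ge t^2$, and it is again nonnegative. So $x(t)$ is feasible, whereas $f(x(t))=-t^2/4<0$. □

**Conclusion.** Without a closed range, the matrix curvature term $2VM^\dagger V$ has two extensions. Factorizations give the one that governs the incident set. Resolvents give the one that governs the weak closure of the tangent set, when that set is nonempty. If both sets are nonempty, the two extensions agree on multipliers of trace class. For such multipliers, and under the remaining hypotheses of Theorem 13, the resolvent term characterizes quadratic growth.
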